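# On the Testability of Instrumental Variables in Networks of Interfering Units

Claude

*Autonomous unpublished manuscript*

## Abstract

The instrumental inequality presumes that units do not interfere with one another. This paper derives its replacement for a known network of bounded degree, with large components, in which outcomes respond to treatments within a finite but unspecified distance and the uptake of treatment is unrestricted. Variables are finite-valued, assignments are independently randomized, and power is assessed against data whose rows are independent and identically distributed. The network enters through a single index, which measures its supply of nearly isolated regions. At one extreme, reached by grids, the new inequality is Pearl's. At the other, reached by expanders, it is the entropic instrumental inequality. Every violation can be detected consistently. Conversely, if the inequality holds strictly and no assignment determines the treatment, then a valid instrument reproduces the entire data set to any prescribed accuracy. The same index determines the sharp bounds on causal effects among processes whose spillovers are invisible when all treatments are enforced.

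Key words: instrumental variables, interference, networks, testability, partial identification.

## 1 INTRODUCTION

An instrument constrains the data even though it implies no independence among the observed variables. Suppose that an assignment $Z$, a treatment $X$ and an outcome $Y$ obey

$$x=g(z,u),\qquad y=h(x,u),\tag{1}$$

with $U$ unobserved and independent of $Z$. For discrete variables, Pearl [1995] showed that

$$\rho=\max_x\sum_y\max_z P(x,y|z)\le 1.\tag{2}$$

Further inequalities were found by Bonet [2001] and by Kédagni and Mourifié [2020], and Song et al. [2024] characterized the categorical model. The same model yields the natural bounds on causal effects [Robins 1989, Manski 1990] and their refinement by Balke and Pearl [1997].

All of these results apply Eq. (1) to one unit at a time, and they can fail when units interact. Consider a population of couples in which each person is encouraged by the toss of a fair coin. One partner never takes the treatment. The other takes it exactly when the first is encouraged, and both recover exactly when it is taken. The assignment is randomized and acts only through treatments. Yet the pooled data give

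$$P(X=0,Y=1|Z=1)+P(X=0,Y=0|Z=0)=\tfrac12+\tfrac34>1.$$

There is a substantial literature on instruments under interference [Sobel 2006, Imai et al. 2021, Hoshino & Yanagi 2024], concerned mainly with estimation. We ask what evidence can count against the instrument itself, when its defender may appeal to spillovers of any finite range.

For independent rows on networks of bounded degree, the answer is one inequality, $\lambda(\kappa)\le0$. The function $\lambda$ depends only on the observed distribution, and the number $\kappa\in[0,\infty]$ only on the network. We prove that the instrument can be refuted when $\lambda(\kappa)>0$. Provided no assignment determines the treatment, it cannot be refuted when $\lambda(\kappa)<0$. Under this proviso, and apart from cases of equality, Pearl's inequality is therefore the complete test on a grid, and the later inequalities add nothing to it. On an expander, even some violations of Eq. (2) can be concealed. If some assignment does determine the treatment, we show that every implication of Eq. (1) remains testable.

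The closest earlier work is in information theory. The inequality $I(Z;X,Y)\le H(X)$ was derived for instruments by Chaves et al. [2014]. It also describes the coordination that one agent can achieve by signalling to another through its actions [Gossner et al. 2006, Cuff & Zhao 2011], so its role under wholly unrestricted interference is essentially known. A sum of maxima like that in Eq. (2) gives the cost of simulating a channel exactly [Cubitt et al. 2011], and Rényi quantities govern the error of approximate simulation [Li & Yao 2021]. Separate storage for exceptional blocks is a device of locally decodable compression [Mazumdar et al. 2015]. The contribution here is the network index, together with the matching test and construction for each of its values.

## 2 THE NETWORK INEQUALITY

Units $1,\dots,n$ are the vertices of a known graph $G_n$. We assume throughout that all degrees are at most a fixed $d\ge2$, and that the size of the smallest component tends to infinity with $n$. The variables $Z_i,X_i,Y_i$ take values in fixed finite sets $\mathcal Z,\mathcal X,\mathcal Y$. The assignments $Z_i$ are independent draws from a positive distribution $\pi$. Boldface denotes vectors over units, and logarithms are natural.

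**Definition 1** (network process) *A network process of range $r$ is a system*

$$\mathbf x=g(\mathbf z,u),\qquad y_i=h_i(\mathbf x,u),\quad i=1,\dots,n,\tag{3}$$

*in which $U$ is independent of $\mathbf Z$ and $h_i$ depends on $\mathbf x$ only through the units within distance $r$ of $i$. Let $Q(y|x)$ be a positive conditional distribution. The process has effect $Q$ if, for each fixed $\mathbf x$, the variables $h_i(\mathbf x,U)$ are independent with distributions $Q(\cdot|x_i)$.*

A process need not have an effect in this sense. If it does, no experiment that enforces all treatments shows any spillover. Effects are always taken to be positive.

Let $P(z,x,y)=\pi(z)P(x,y|z)$, and let $P^n$ be the distribution of $n$ independent rows drawn from $P$.

**Definition 2** (refutation, imitation) *$P$ refutes a class of network processes if, for every fixed $r$, there are tests whose size over the members of range $r$ tends to $0$ and whose power against $P^n$ tends to $1$. The class imitates $P$ if, for every $\eta>0$, there is an $r$ such that, for all large $n$, some member of range $r$ generates a distribution within total variation $\eta$ of $P^n$.*

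In the second case, no test valid at that range has power exceeding its size by more than $\eta$. When the class contains all network processes, we speak of refuting the instrument.

For a set $S$ of units, let $\partial S$ be the set of units outside $S$ that have a neighbor in $S$.

**Definition 3** (pocket, index) *An $\epsilon$-pocket is a nonempty connected set $S$ with $|\partial S|\le\epsilon|S|$. Let $F_n(\epsilon,s)$ be the number of $\epsilon$-pockets of size $s$ in $G_n$, and put*

$$\kappa_n(\epsilon)=\max_s\frac{\log F_n(\epsilon,s)}{s},\qquad 
\underline\kappa=\lim_{\epsilon\downarrow0}\liminf_n\kappa_n(\epsilon),\qquad 
\overline\kappa=\lim_{\epsilon\downarrow0}\limsup_n\kappa_n(\epsilon).$$

*If the two limits agree, their value $\kappa$ is the index of the network.*

Pockets are the connected Følner sets of the graph. The limits in $\epsilon$ exist by monotonicity. They are nonnegative because every component is a pocket.

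Let $\mathcal W$ be the set of distributions of $(Z,X,Y)$ supported within the support of $P$. Write $D(W)$ for the Kullback–Leibler divergence $D(W\|P)$. On $\mathcal W$ define

$$\Lambda_Q(W)=E_W\log\frac{P(X,Y|Z)}{Q(Y|X)},\qquad 
\Lambda(W)=\inf_Q\Lambda_Q(W)=H_W(Y|X)+E_W\log P(X,Y|Z),$$

and set

$$\lambda_Q(\kappa)=\max_{D(W)\le\kappa}\Lambda_Q(W),\qquad 
\lambda(\kappa)=\max_{D(W)\le\kappa}\Lambda(W).$$

The maxima are over compact convex subsets of $\mathcal W$. Since $\Lambda_Q(W)$ is linear in $W$ and convex in $Q$, the minimax theorem [Sion 1958] gives

$$\lambda(\kappa)=\inf_Q\lambda_Q(\kappa).\tag{4}$$

We call $\lambda(\kappa)\le0$ the *network inequality*.

**Theorem 1** *If $\lambda(\underline\kappa)>0$, then $P$ refutes the instrument. If $\lambda_Q(\underline\kappa)>0$, then $P$ refutes the class of processes with effect $Q$.*

**Proof** The *type* $W_S$ of a set $S$ of $s$ units is the empirical distribution of its rows. Put $K=|\mathcal Z||\mathcal X||\mathcal Y|$. We use the following standard estimates [Csiszár & Körner 2011]. There are at most $(s+1)^K$ types. The number of sequences of a given type, or of a given conditional type, is at most $e^{sH}$, where $H$ is the corresponding entropy. For a type $W\in\mathcal W$,

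$$(s+1)^{-K}e^{-sD(W)}\le P^s(W_S=W)\le e^{-sD(W)}.\tag{5}$$

*A bound for one set.* Suppose that at most $v$ units outside $S$ lie within distance $r$ of it. We claim that every process of range $r$ satisfies

$$\Pr(W_S=W)\le|\mathcal X|^v e^{-s\Gamma(W)},\qquad 
\Gamma(W)=-H_W(X)-H_W(Z|X,Y)-E_W\log\pi(Z).\tag{6}$$

Fix $u$. At most $e^{sH_W(X)}$ treatment vectors on $S$ have the required type, and each can be accompanied by at most $|\mathcal X|^v$ outcome vectors. Each resulting pair is completed to type $W$ by at most $e^{sH_W(Z|X,Y)}$ assignment vectors. Each of those has probability $e^{sE_W\log\pi(Z)}$. This proves Eq. (6).

If the process has effect $Q$, a union bound over the outside treatments shows that each triple $(\mathbf z,\mathbf x,\mathbf y)$ on $S$ has probability at most $|\mathcal X|^v\pi^s(\mathbf z)Q^s(\mathbf y|\mathbf x)$. Hence Eq. (6) also holds with

$$\Gamma_Q(W)=-H_W(Z,X,Y)-E_W\log[\pi(Z)Q(Y|X)].$$

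On $\mathcal W$ we have $\Gamma=D+\Lambda$ and $\Gamma_Q=D+\Lambda_Q$. The rest of the proof is the same for both assertions, so we give it for the first.

*The test.* Fix $N$ disjoint sets of size $s$, each with at most $v$ outside units within distance $r$. Reject if, for some type $W$, the number of these sets having type $W$ is at least

$$N\alpha^{-1}(s+1)^K|\mathcal X|^v e^{-s\Gamma(W)}.\tag{7}$$

By Eq. (6), Markov's inequality and a union bound over types, the size is at most $\alpha$.

If $\lambda(0)>0$, use the whole population as the only set, with $v=0$. Under $P^n$ its value of $\Gamma$ converges to $\Gamma(P)=\lambda(0)$, so the power tends to one.

*Counting pockets.* For the remaining case, let $\tau(\epsilon)=-\log(1-\epsilon)-\epsilon\log\epsilon$, which tends to $0$ with $\epsilon$. Delete each vertex independently with probability $\epsilon$. An $\epsilon$-pocket of size $s$ containing $i$ is exactly the surviving component of $i$ with probability at least $e^{-s\tau(\epsilon)}$. These events are disjoint, so

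$$\text{each unit lies in at most }e^{s\tau(\epsilon)}\ \epsilon\text{-pockets of size }s.\tag{8}$$

*Power.* Suppose that $\lambda(0)\le0<\lambda(\underline\kappa)$. Moving a maximizer slightly toward $P$ gives $W^*\in\mathcal W$ and $\gamma>0$ with

$$\Lambda(W^*)>3\gamma,\qquad D(W^*)+5\gamma<\underline\kappa.$$

Fix $r$ and $\alpha$, take $\epsilon$ small, and then take $n$ large. For some $s$ there are at least $e^{s(D(W^*)+5\gamma)}$ $\epsilon$-pockets of size $s$. Moreover $s\ge1/\epsilon$, since a pocket either has a nonempty boundary or is a component.

By Eq. (8), each of these pockets meets at most $se^{s\tau(\epsilon)}$ of them. We can therefore select $N\ge e^{s(D(W^*)+4\gamma)}$ disjoint ones, and we may take $v=\epsilon d^rs$.

Choose a type $W\in\mathcal W$ with $\Lambda(W)\ge2\gamma$ and $D(W)\le D(W^*)+\gamma$. Under $P^n$, the number of selected pockets of type $W$ is binomial. By Eq. (5) its mean $\mu$ is at least $e^{\gamma s}$, and the ratio of the threshold (7) to $\mu$ is at most

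$$\alpha^{-1}(s+1)^{2K}|\mathcal X|^{\epsilon d^rs}e^{-2\gamma s}\le\tfrac12 .$$

Chebyshev's inequality gives power at least $1-4e^{-\gamma/\epsilon}$. Letting $\alpha$ and $\epsilon$ decrease slowly with $n$ completes the proof. □

## 3 SPECIAL NETWORKS, EXAMPLES, AND AN EXCEPTION

In a large square grid, every $k\times k$ square with $k\ge4/\epsilon$ is an $\epsilon$-pocket. Their number is unbounded for fixed $k$, so $\kappa=\infty$. The restriction on $W$ then disappears, and

$$\lambda(\infty)=\log\rho,\qquad \lambda_Q(\infty)=\log\max_{z,x,y}\frac{P(x,y|z)}{Q(y|x)}.$$

For the first identity, concentrate $W$ on the best $x$ and on the best $z$ for each $y$, and make $W(y|x)$ proportional to $\max_zP(x,y|z)$. Jensen's inequality shows that this is optimal. We recover Pearl's inequality and the natural bounds $Q(y|x)\ge\max_zP(x,y|z)$.

In an expander, $|\partial S|\ge c_0|S|$ for every set containing at most half the units, where $c_0>0$ is fixed. For $\epsilon<c_0$ all pockets have size $s>n/2$, and Eq. (8) gives $F_n(\epsilon,s)\le ne^{s\tau(\epsilon)}$. Thus $\kappa=0$, and

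$$\lambda(0)=I(Z;X,Y)-H(X),\qquad 
\lambda_Q(0)=\lambda(0)+E_P\log\frac{P(Y|X)}{Q(Y|X)}.$$

The test becomes the entropic inequality. The admissible effects form a divergence ball around the observed $P(y|x)$.

Every intermediate index occurs. Let the network consist of separate villages, each an expander on $m$ units, with $(\log n)/m\to\kappa_0\in(0,\infty)$. For $\epsilon<c_0$, a pocket $S$ contains more than half of its village. Applying expansion to the villagers outside $S\cup\partial S$ gives $m\le|S|(1+\epsilon+\epsilon/c_0)$. The $n/m$ villages are themselves pockets, so Eq. (8) yields $\kappa=\kappa_0$.

For finite $\kappa$, the inequality can be evaluated by a search in one dimension:

$$\lambda(\kappa)=\inf_{t>0}\frac{\kappa+\psi(t)}t,\qquad 
\psi(t)=\log\sum_x\Big[\sum_y\Big(\sum_z\pi(z)P(x,y|z)^{1+t}\Big)^{\frac1{1+t}}\Big]^{1+t}.\tag{9}$$

To see this, attach a multiplier $1/t$ to the constraint $D(W)\le\kappa$ and apply the minimax theorem. We have

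$$t\Lambda-D=H_W(X)+(1+t)H_W(Y|X)+H_W(Z|X,Y)+E_W\log[\pi(Z)P(X,Y|Z)^{1+t}].$$

Maximizing successively over $W(z|x,y)$, $W(y|x)$ and $W(x)$ gives $\psi(t)$.

**Example 1** Let $Z$ be a fair bit and let $X$ be an independent bit with $P(X=0)=0.6$. Put $Y=Z$ if $X=0$, and $Y=0$ otherwise. Then $\rho=1.2$, and $e^{\psi(t)}=0.6(1.2)^t+0.4(0.4)^t$. By Eq. (9), $\lambda$ changes sign at $\kappa\approx0.129$. These data refute the instrument on a grid, and in expander villages of size $7\log n$. Section 4 shows that they are imitated on a single expander, and in expander villages of size $8\log n$.

**Example 2** Let there be five treatments, labeled by the integers modulo 5. An assignment consists of a menu of three treatments and a bit $b$. The treatment is uniform on the menu and the outcome is $b$, so $\rho=2/3$. Eq. (1) cannot generate these data, because any $h(\cdot,u)$ is constant on some menu.

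Two interacting units can generate two independent rows exactly. Let $U$ supply independent uniform permutations $\sigma_1,\sigma_2$ of the treatments. Choose $(x_1,x_2)$ from the two menus, uniformly among the solutions of

$$\sigma_1(x_1)+\sigma_2(x_2)=b_1+2b_2\pmod 5 .$$

A solution exists because any two three-element subsets of a five-element set intersect. By symmetry the chosen pair is uniform on the product of the menus. Both outcomes can be read from the left side.

One feature of a design removes the influence of the network altogether: an arm in which compliance is perfect.

**Theorem 2** *Suppose that $P(x_0|z_0)=1$ for some $x_0,z_0$. Then $P$ refutes the instrument if and only if Eq. (1) cannot generate $P$.*

**Proof** If Eq. (1) generates $P$, independent copies of it generate $P^n$. Otherwise, separate $P$ from the polytope of distributions generated by Eq. (1). This gives a score $\sigma(z,x,y)\in[0,1]$, a number $c$ and a $\delta>0$ such that

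$$E_P\,\sigma\ge c+2\delta,\qquad \sum_z\pi(z)\max_x\sigma(z,x,t(x))\le c\quad\text{for all }t:\mathcal X\to\mathcal Y .$$

Select a set $I$, containing a fixed fraction of the units, whose balls of radius $r$ are disjoint. Let $I_0$ consist of those $i\in I$ for which all other units in the ball were assigned $z_0$. Reject if $|I_0|\ge\sqrt n$, all those other units took $x_0$, and the average score on $I_0$ exceeds $c+\delta$. Under $P^n$ this happens with probability tending to one.

Under a process of range $r$, condition on $U$ and on the assignments outside $I$. This fixes $I_0$. It also fixes the response $t_i(x)$ of each $i\in I_0$ when the rest of its ball takes $x_0$. Rejection requires the independent variables $\max_x\sigma(Z_i,x,t_i(x))$ to average more than $c+\delta$. By Hoeffding's inequality, this has probability at most $e^{-2\delta^2\sqrt n}$. □

## 4 THE CONVERSE

Pearl [1995] observed that a continuous treatment can carry the assignment to the outcome in concealed form, by means of a one-to-one generator. A group of discrete treatments can carry a limited amount in the same way. The following lemma, proved in the Appendix, makes this exact.

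**Lemma 1** (generator) *Let $\mathcal Z',\mathcal X',\mathcal Y'$ be finite sets, and let $q(y|x)$ be a conditional distribution. Let $p(x,y|z)\ge0$ have total mass at most one for each $z$, and suppose that*

$$p(x,y|z)\le\frac{q(y|x)}{800\log(2|\mathcal Z'|)} .$$

*Then there is a random table $h:\mathcal X'\to\mathcal Y'$ with $\Pr(h(x)=y)=q(y|x)$ that has the following property. For each $z$, some randomized rule, given $h$, either selects an $x$ or abstains, and*

$$\Pr(x\text{ is selected and }h(x)=y)=p(x,y|z).$$

We call $z$ the *input* of the generator, $x$ its *selection*, $h(x)$ its *reading*, and $q$ its *reference*. Obtaining the reading requires only the selection and the table.

We will also cut the network into *blocks*. If all components have at least $m$ units, they can be partitioned into connected sets with sizes between $m$ and $dm$. Root a spanning tree at a leaf, and repeatedly remove a minimal rooted subtree with at least $m$ vertices. Such a subtree has at most $1+(d-1)(m-1)$ vertices. Join the final remainder to the last piece removed.

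**Theorem 3** *If $\lambda_Q(\infty)<0$, there is an $r$ such that, for all large $n$, a process of range $r$ and effect $Q$ generates $P^n$ exactly. Such a $Q$ exists whenever $\rho<1$.*

**Proof** On a block of $k$ units,

$$P^k(\mathbf x,\mathbf y|\mathbf z)\le e^{k\lambda_Q(\infty)}Q^k(\mathbf y|\mathbf x),$$

whereas $\log(2|\mathcal Z|^k)$ grows only linearly. Lemma 1 therefore applies to every block when $m$ is large enough. Let $U$ contain independent tables and coins for the blocks. Take the selections as treatments and the readings as outcomes. The last assertion follows from Eq. (4). □

When Eq. (2) fails, this construction breaks down in a small fraction of the blocks, and a test that knows the network could find them. Those blocks must borrow capacity from nearby ones. The next theorem shows that pockets are the only obstacle to doing so.

**Theorem 4** *Suppose that $P(x|z)<1$ for all $x,z$. If $\lambda_Q(\overline\kappa)<0$, then the processes with effect $Q$ imitate $P$.*

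**Proof** By Theorem 3 we may assume $\overline\kappa<\infty$.

*Constants.* Choose the following in order.

1. By compactness, choose $\gamma>0$ such that, on $\mathcal W$,
$$\Lambda_Q(W)\ge-\gamma\quad\Longrightarrow\quad D(W)\ge\overline\kappa+4\gamma.\tag{10}$$
2. Choose $\epsilon>0$ with $\kappa_n(\epsilon)\le\overline\kappa+\gamma$ for all large $n$.
3. Choose integers $a$ and $c$ with $(\max P(x|z))^a\le e^{-2}$ and $(\min Q)^{a|\mathcal X|}\ge e^{1-c}$.
4. Choose an integer $A>a$ with $(c+2)/(A-a)\le\gamma$ and $(1-a/A)(\overline\kappa+4\gamma)\ge\overline\kappa+3\gamma$.
5. Let $M$ be the maximum of $|\log[P(x,y|z)/Q(y|x)]|$ on the support of $P$. Put $J=\lceil dAM\rceil+c$ and $\theta=[J+(J+1)d^2/\epsilon]^{-1}$.
6. Let $\Delta$ be a power of two with $(1+\theta)^{\log_2\Delta}\ge J$.

Finally, take a large integer $\ell$ and put $m=A\ell$. None of the preceding constants depends on $\ell$.

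*Blocks and packets.* Partition the network into blocks of sizes between $m$ and $dm$. Two blocks are adjacent if an edge joins them, and distances between blocks refer to this adjacency. In each block set aside $a\ell$ units as the *reserve*. The other $k$ units form the *core*.

For each reserve unit $i$, draw a response function $t_i:\mathcal X\to\mathcal Y$ with $t_i(x)\sim P(\cdot|x,Z_i)$, using an arbitrary value where this distribution is undefined. The *record* of a block is $\mathbf w=(\mathbf y,\mathbf t)$, consisting of the outcomes of its core and the response functions of its reserve. Given core treatments $\mathbf x$, define a distribution on records by

$$R(\mathbf w|\mathbf x)=Q^k(\mathbf y|\mathbf x)\prod_{i\in\text{reserve}}\ \prod_{x'}Q(t_i(x')|x').$$

For core data of positive probability, define the *balance*

$$b=\Big\lceil\frac1\ell\log\frac{P^k(\mathbf x,\mathbf y|\mathbf z)}{Q^k(\mathbf y|\mathbf x)}\Big\rceil+c .$$

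Then $|b|\le J$, and our choice of $c$ gives

$$P^k(\mathbf x,\mathbf y|\mathbf z)\le e^{(b-1)\ell}R(\mathbf w|\mathbf x).\tag{11}$$

Call the core assignment $\mathbf z$ *unfavorable* if $P^k(b>0|\mathbf z)>1/2$. A block is a *sender* if $b>0$ or its assignment is unfavorable. Otherwise it is a *carrier*. Put $f=\max(b,0)$ for senders and $f=b$ for carriers. A sender will need $f$ packets stored on its behalf, and a carrier will store $-f$ packets.

A *packet* is either empty or has three fields: a payload with $\lceil e^\ell\rceil$ possible values, a serial number at most $J$, and an address. The address identifies the sender among the blocks within distance $\Delta$ of the block storing the packet. There are at most $(d^2m+1)^\Delta$ addresses. The number $\Pi$ of possible packets therefore satisfies $e^\ell\le\Pi\le e^\ell\ell^{O(1)}$.

*Three generators.* Equip each block with three generators from Lemma 1. All their tables and coins are independent and form part of $U$.

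(I) The input is $(\mathbf z,\mathbf t)$. The selection consists of core treatments $\mathbf x$ and a string of at most $J$ payloads. The reading is a record, with reference $R(\cdot|\mathbf x)$. For each $(\mathbf x,\mathbf y)$ that makes the block a sender, divide the mass $P^k(\mathbf x,\mathbf y|\mathbf z)$ equally among the strings of length $f$, with reading $(\mathbf y,\mathbf t)$. Since $f\ge b$, Eq. (11) bounds the ratio of mass to reference by $e^{-\ell}$.

(II) The input is a favorable $\mathbf z$, the functions $\mathbf t$, and a list of $J$ packets. The selection is $\mathbf x$. Give mass $P^k(\mathbf x,\mathbf y|\mathbf z,b\le0)$ to the reading that consists of $(\mathbf y,\mathbf t)$ and the first $-b$ packets of the list. For a record followed by $j\in\{0,\dots,J\}$ packets, the reference is $R(\mathbf w|\mathbf x)\Pi^{-j}/(J+1)$. The ratio is at most $2(J+1)e^{-\ell}(\Pi e^{-\ell})^J$.

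(III) The input is the reserve's assignment, one bit, and one packet. The selection is the reserve's treatment vector, with distribution $\prod_iP(x_i|z_i)$. The reading is the bit and the packet, with uniform reference. The ratio is at most $2\Pi e^{-2\ell}$.

Each ratio is at most $e^{-\ell}\ell^{O(1)}$, and each generator has $e^{O(\ell)}$ inputs. Lemma 1 thus applies when $\ell$ is large. Generators II and III have total mass one and never abstain.

*The treatments.* The function $g$ works in three rounds.

1. Every block runs generator I. If it selects, the block is a sender and its $f$ packets begin to wait. If it abstains, the block is a carrier.
2. The carriers run generator II in a fixed order. Each lists the waiting packets from senders within distance $\Delta$, *nearest first*, and truncates or pads the list to length $J$. The packets appearing in its reading stop waiting.
3. If possible, match the remaining packets to distinct reserves, each within distance $\Delta$ of its sender. Every reserve runs generator III on its packet, which may be empty, and on a bit giving the role of its block. If no matching exists, use empty packets and say that the construction *fails*.

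The first two rounds give each block a record. Its *intended outcomes* are $\mathbf y$ on the core and $t_i(X_i)$ on the reserve.

Each generator uses a table independent of everything that precedes it. The distribution of the treatments and outcomes it produces does not depend on the packets offered to it. Consequently, the assignments, treatments and intended outcomes have exactly the distribution $P^n$.

*The outcomes.* To compute the outcomes in a block $B$, inspect the treatments in all blocks within distance $\Delta$. Tables III reveal their roles and the packets in their reserves. Tables II reveal the records and packets of the carriers.

If $B$ is a carrier, its record is now known. If it is a sender, assemble its string from the packets bearing its address and consult its table I. Use the empty string if the packets are malformed. In either case, read the outcomes from the record.

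This defines a process of range $(\Delta+1)dm$. Unless the construction fails, it returns the intended outcomes.

The process has effect $Q$. Fix any treatment vector, and condition on all tables III and on the packet parts of all readings II. This fixes every role and string. In reference II the record is independent of the packets. Hence the decoded records are independent, with distributions $R(\cdot|\mathbf x)$, as required.

*Failure requires a pocket.* For a set $T$ of blocks, let $T^j$ be the set of blocks within distance $j$ of it. If the construction fails, Hall's theorem gives a nonempty set $T$ of senders, each with a packet still waiting, such that $|T^\Delta|<J|T|$. By the choice of $\Delta$, some $j\in\{1,2,4,\dots,\Delta/2\}$ satisfies

$$|T^{2j}|\le(1+\theta)|T^j| .$$

Put $S=T^j$. Every carrier in $S$ left a packet waiting within distance $j$. Because it served the nearest packets first, all of its $-f$ places hold packets from within distance $j$, and hence from $T^{2j}$. Writing $f(S)$ for the sum of $f$ over $S$, we obtain

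$$f(S)\ge-J\,|T^{2j}\setminus S|\ge-J\theta|S| .$$

Let $S_1,S_2,\dots$ be the connected components of $S$, and let $\bar S_i$ be the connected set of units in $S_i$. Their boundaries lie in the blocks of $T^{2j}\setminus S$, and each unit belongs to at most $d$ of these boundaries. Thus $\sum_i|\partial\bar S_i|\le\theta d^2m|S|$. By the choice of $\theta$,

$$\sum_i\Big[f(S_i)+|S_i|-\frac{J+1}{\epsilon m}\,|\partial\bar S_i|\Big]\ge0 .$$

Some term is nonnegative. For that term $f(S_i)\ge-|S_i|$. Since $f(S_i)\le J|S_i|$, we also have $|\partial\bar S_i|\le\epsilon m|S_i|\le\epsilon|\bar S_i|$. So $\bar S_i$ is an $\epsilon$-pocket.

*The probability of failure.* Fix a set $S'$ of blocks containing $s$ units in all. In each block, every nonnegative nondecreasing function $\varphi$ satisfies $E\varphi(f)\le2E\varphi(b)$. Indeed, $f=b$ for a favorable assignment, while for an unfavorable one

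$$\varphi(0)\,P^k(b\le0|\mathbf z)\le E[\varphi(b)1_{\{b>0\}}|\mathbf z].$$

The blocks are independent, so we may apply this bound one block at a time:

$$\Pr(f(S')\ge-|S'|)\le2^{|S'|}\Pr(b(S')\ge-|S'|).$$

Let $W$ be the type of the union of the cores in $S'$. That union contains at least $(A-a)\ell|S'|$ units, and also at least $(1-a/A)s$ units. If $b(S')\ge-|S'|$, then

$$\Lambda_Q(W)\ge-\frac{c+2}{A-a}\ge-\gamma .$$

By Eqs. (5) and (10), this has probability at most $(s+1)^Ke^{-s(\overline\kappa+3\gamma)}$. There are at most $e^{s(\overline\kappa+\gamma)}$ $\epsilon$-pockets of size $s$. The probability of failure is therefore at most

$$\sum_{s\ge m}2^{s/m}(s+1)^Ke^{-2\gamma s}.$$

This bound does not involve $n$, and it tends to zero as $\ell$ grows. □

Theorems 1 and 4, together with Eq. (4), give the characterization announced in Section 1.

**Corollary 1** *Let the network have index $\kappa$, and suppose that $P(x|z)<1$ for all $x,z$. Then $P$ refutes the instrument if $\lambda(\kappa)>0$, and network processes imitate $P$ if $\lambda(\kappa)<0$. The same holds for the processes with any given effect $Q$, with $\lambda_Q$ in place of $\lambda$.*

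**Remark** If every outcome may depend on every treatment, the threshold is $\lambda(0)$, and no condition on $P(x|z)$ is needed. The single-set test in the proof of Theorem 1 remains valid. Conversely, suppose that $\lambda_Q(0)<0$. Apply Lemma 1 to the whole population, retaining only the data whose type satisfies $\Lambda_Q\le\lambda_Q(0)/2$. The discarded probability tends to zero.

**Pending questions** Three matters are left open.

1. Corollary 1 does not decide the case $\lambda(\kappa)=0$.
2. In Theorem 3, each treatment depends only on the assignments in its own block. In Theorem 4, the matching may depend on distant assignments. Does the threshold change when $g$ must also have bounded range?
3. The test (7) is valid however the rows depend on one another, but we have characterized power only against independent rows. What replaces $\lambda$ for dependent alternatives?

## References

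[Balke & Pearl 1997] Balke, A., and Pearl, J., "Bounds on treatment effects from studies with imperfect compliance," *Journal of the American Statistical Association*, 92, 1997.

[Bonet 2001] Bonet, B., "Instrumentality tests revisited," in *Uncertainty in Artificial Intelligence*, 2001. arXiv:1301.2258.

[Chaves et al. 2014] Chaves, R., Luft, L., Maciel, T.O., Gross, D., Janzing, D., and Schölkopf, B., "Inferring latent structures via information inequalities," in *Uncertainty in Artificial Intelligence*, 2014. arXiv:1407.2256.

[Csiszár & Körner 2011] Csiszár, I., and Körner, J., *Information Theory*, 2nd ed., Cambridge University Press, 2011.

[Cubitt et al. 2011] Cubitt, T.S., Leung, D., Matthews, W., and Winter, A., "Zero-error channel capacity and simulation assisted by non-local correlations," *IEEE Transactions on Information Theory*, 57, 2011.

[Cuff & Zhao 2011] Cuff, P., and Zhao, L., "Coordination using implicit communication," in *IEEE Information Theory Workshop*, 2011.

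[Gale 1957] Gale, D., "A theorem on flows in networks," *Pacific Journal of Mathematics*, 7, 1957.

[Gossner et al. 2006] Gossner, O., Hernández, P., and Neyman, A., "Optimal use of communication resources," *Econometrica*, 74, 2006.

[Hoshino & Yanagi 2024] Hoshino, T., and Yanagi, T., "Causal inference with noncompliance and unknown interference," *Journal of the American Statistical Association*, 119, 2024. arXiv:2108.07455.

[Imai et al. 2021] Imai, K., Jiang, Z., and Malani, A., "Causal inference with interference and noncompliance in two-stage randomized experiments," *Journal of the American Statistical Association*, 116, 2021.

[Kédagni & Mourifié 2020] Kédagni, D., and Mourifié, I., "Generalized instrumental inequalities: testing the instrumental variable independence assumption," *Biometrika*, 107, 2020.

[Li & Yao 2021] Li, K., and Yao, Y., "Reliable simulation of quantum channels," arXiv:2112.04475, 2021.

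[Manski 1990] Manski, C.F., "Nonparametric bounds on treatment effects," *American Economic Review*, 80, 1990.

[Mazumdar et al. 2015] Mazumdar, A., Chandar, V., and Wornell, G.W., "Local recovery in data compression for general sources," in *IEEE International Symposium on Information Theory*, 2015.

[Pearl 1995] Pearl, J., "On the testability of causal models with latent and instrumental variables," in *Uncertainty in Artificial Intelligence*, 1995. arXiv:1302.4976.

[Robins 1989] Robins, J.M., "The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies," in *Health Service Research Methodology: A Focus on AIDS*, 1989.

[Sion 1958] Sion, M., "On general minimax theorems," *Pacific Journal of Mathematics*, 8, 1958.

[Sobel 2006] Sobel, M.E., "What do randomized studies of housing mobility demonstrate?" *Journal of the American Statistical Association*, 101, 2006.

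[Song et al. 2024] Song, Y., Guo, F.R., Chan, K.C.G., and Richardson, T.S., "The categorical instrumental variable model: characterization, partial identification, and statistical inference," arXiv:2405.09510, 2024.

## APPENDIX: PROOF OF THE GENERATOR LEMMA

Put $L=800\log(2|\mathcal Z'|)$, so that $L>512$. Let $\omega_z(x,y)=p(x,y|z)/q(y|x)$, with value zero where $q$ vanishes. Then $0\le\omega_z\le1/L$. Call a table $h$ *full* if

$$\sum_x\omega_z(x,h(x))\ge\tfrac18$$

for every $z$ at which $p$ has total mass at least $1/2$.

**The distribution of the table.** Let $q'$ be a conditional distribution with $q/2\le q'\le2q$, and draw the entries of $h$ independently from $q'$. For each relevant $z$, the sum above with any one term removed has mean at least $1/4-1/L\ge1/5$. By the Chernoff bound, it falls below $1/8$ with probability at most

$$\exp\Big(-\frac L5\cdot\frac{(3/8)^2}{2}\Big)\le\frac1{2|\mathcal Z'|}.$$

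Let $\beta(x,y)$ be the probability that $h$ is full when its entry at $x$ is set to $y$. It follows that $1/2\le\beta\le1$.

Map $q'$ to the conditional distribution proportional to $q(y|x)/\beta(x,y)$. This is a continuous map of the compact convex set $\{q':q/2\le q'\le2q\}$ into itself. By Brouwer's theorem it has a fixed point.

Use this fixed point, and let $\nu$ be the distribution of $h$ conditioned on being full. For each $x$, the probability $\nu(h(x)=y)$ is proportional to $q'(y|x)\beta(x,y)$, so it equals $q(y|x)$. Moreover, $\nu$ is at most twice the unconditioned product distribution.

**The selection rule.** Fix $z$. For a set $E$ of pairs $(x,y)$, let $N_E$ count the $x$ with $(x,h(x))\in E$. By the supply–demand theorem [Gale 1957], the required rule exists if

$$\nu(N_E>0)\ge p(E|z)\quad\text{for every }E.\tag{12}$$

Write $a=p(E|z)$, and assume $a>0$. The mean of $N_E$ under $\nu$ is $\mu=\sum_Eq(y|x)\ge La$. There are three cases.

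1. *$a\le1/9$.* Comparison with the product distribution gives $E_\nu[N_E(N_E-1)]\le8\mu^2$. By the Cauchy–Schwarz inequality,
$$\nu(N_E>0)\ge\frac{\mu}{1+8\mu}\ge\frac{9a}{1+72a}\ge a .$$

2. *$1/9<a\le1-2^{-10}$.* Here
$$\nu(N_E=0)\le2e^{-\mu/2}\le2e^{-L/18}<2^{-10}\le1-a .$$

3. *$a=1-\eta$ with $0\le\eta<2^{-10}$.* Let $V$ be the sum of $\omega_z(x,h(x))$ over those $x$ with $(x,h(x))\notin E$. A full table with $N_E=0$ has $V\ge1/8$. Under the product distribution, $V$ has mean at most $2\eta$ and second moment at most $2\eta/L+4\eta^2$. Therefore
$$\nu(N_E=0)\le128\Big(\frac{2\eta}L+4\eta^2\Big)\le\eta .$$

This establishes Eq. (12) and the lemma. □
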